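\documentclass[12pt, reqno]{amsart}
\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\ST{\mathcal{ST}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\Sn{\mathfrak{S}_n}
\def\I{\mathbf{I}}
\def\1{\mathbf{1}}
\def\tV{\tilde{V}}
\def\dd{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title[Recovering a comparison matrix from Perron Ranks]{A generic comparison matrix on $n\geq 4$ items is determined by $\lfloor n/2\rfloor+1$ generic Perron Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Perron family scores a skew-symmetric $n\times n$ matrix $A$ by the $k$-th root of the principal eigenvector of $[\exp(kA_{ij})]$, with HodgeRank at $k=0$. We ask whether $A$ can be recovered from these scores. For $n\geq4$ we show that $\lfloor n/2\rfloor+1$ score vectors determine almost every $A$, provided the nonzero exponents avoid finitely many rational hyperplanes, and that no smaller set of exponents does. We also show that the pairs of matrices on which the whole family agrees form a finite union of rational subspaces.
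\end{abstract}
\maketitle

Let $E:=\wedge_2\R^n$ be the space of skew-symmetric, or \emph{additive comparison}, matrices, let $N:=\binom n2$ be its dimension, and let $\T:=\R^n/\R\1$ be the space of score vectors. Write $v(X)$ for the principal eigenvector of an elementwise positive matrix $X$. The \emph{Perron family} of Tran \cite{tran} consists of the maps
\[
\tV_k:E\to\T,\qquad \tV_k(A):=\frac1k\log v([\exp(kA_{ij})]),\qquad k>0.
\]
Tran proved that their limit as $k\to0$ is HodgeRank, $\tV_0(A):=\frac1nA\1$, and described the fibers of each $\tV_k$. We ask how the fibers for different $k$ intersect. Do the scores of $A$ at several exponents determine $A$, and if so, how many are needed?

For a nonempty finite set $K\subset[0,\infty)$ put $F_K:=(\tV_k)_{k\in K}$. Say that $K$ \emph{determines} $A$ if the only $B\in E$ with $F_K(B)=F_K(A)$ is $A$ itself. Call $K$ \emph{sufficient} if it determines every $A$ outside a closed set of measure zero. Real numbers are \emph{independent up to height $Q$} if they satisfy no nontrivial homogeneous linear relation with integer coefficients in $[-Q,Q]$. Our main theorem says that the smallest sufficient sets have $\lfloor n/2\rfloor+1$ elements.

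\begin{thm}\label{thm:main}
For each $n\geq4$ there is an integer $Q\geq1$ such that the following hold for every set $K\subset[0,\infty)$ of $m$ exponents.
\begin{enumerate}
\item[(a)] If $m>n/2$ and the nonzero elements of $K$ are independent up to height $Q$, then $K$ is sufficient.
\item[(b)] If $m\leq n/2$, then $K$ is not sufficient. If $m=n/2$, there is a nonempty open set of matrices whose fibers under $F_K$ have at least $2^{m-1}(m-1)!$ points.
\end{enumerate}
\end{thm}

The hypothesis on the exponents in (a) holds when the nonzero ones are linearly independent over $\Q$. It also holds for $K=\{0,1,b,\ldots,b^{m-2}\}$ with any integer $b>Q$. For example, almost every comparison matrix on five items is determined by its HodgeRank, its Perron Rank $\tV_1$, and $\tV_{\sqrt2}$. The restriction $n\geq4$ is needed, since for $n=3$ the whole family coincides with HodgeRank \cite{crawford}.

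In pairwise ranking one decomposes $E=\ST\oplus\cC$. Here $\ST$ is the space of \emph{strongly transitive} matrices $[s_i-s_j]$, and $\cC:=\ker\tV_0$, the space of matrices with zero row sums, carries the inconsistency of the data \cite{jiang}. HodgeRank discards the component in $\cC$. Saaty's eigenvector method \cite{saaty} does not, and as a result its ranking can depend on $k$. This was observed by Genest, Lapointe and Drury \cite{genest}, and Tran \cite{nmt} showed that for $n\geq4$ the two methods can return any prescribed pair of rankings. See \cite{survey} for a recent survey and \cite{calvo} for recent examples and simulations. Theorem \ref{thm:main} shows that the dependence on $k$ loses nothing: generically it encodes all $\binom{n-1}2$ coordinates of the inconsistency.

We know of no earlier work on this inverse problem. The closest question is that of Pollicott and Weiss \cite{pollicott}, who ask what can be recovered from the free energy, which here amounts to the principal \emph{eigenvalue} as a function of $k$. That function is unchanged by relabeling, transposition and translation by $\ST$. Mel\'anov\'a, Sturmfels and Winter \cite{powersums} study the recovery of a list of numbers from its power sums, where one likewise expects uniqueness as soon as the system is overdetermined. For an arbitrary analytic model with $N$ parameters, Sontag \cite{sontag} shows that $2N+1$ generic experiments separate all pairs of parameters which can be separated at all. In our setting this bound is quadratic in $n$, and it does not say which pairs can be separated. Our second theorem concerns those pairs. A subspace is \emph{rational} if it is cut out by linear equations in the matrix entries with rational coefficients.

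\begin{thm}\label{thm:all}
Let $n\geq4$. The set
\[
\cR:=\{(A,B)\in E\times E:\ \tV_k(A)=\tV_k(B)\mbox{ for all }k\geq0\}
\]
is a finite union of rational subspaces, and the diagonal is the only subspace in $\cR$ which projects onto the first factor. Moreover, there is an integer $Q'$, depending only on $n$, such that $(A,B)\in\cR$ implies $B=A$ whenever the triangle sums
\[
A_{1i}+A_{ij}+A_{j1},\qquad 2\leq i<j\leq n,
\]
are independent up to height $Q'$.
\end{thm}

Thus the curved fibers of the maps $\tV_k$ have a common intersection which is a finite union of affine spaces. For every $n\geq4$ the set $\cR$ is larger than the diagonal, as the wheels in Section \ref{sec:main} show. Theorem \ref{thm:all} also lets us fix all but one of the exponents in advance, with no arithmetic condition. The corresponding question for general models is studied in \cite{predetermined}.

\begin{cor}\label{cor:onemore}
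Let $n\geq4$, and let $K\subset[0,\infty)$ be any finite set of at least $n/2$ exponents. Then $K\cup\{k\}$ is sufficient for all but finitely many $k>0$.
\end{cor}

Taken together, these results show that for $n\geq4$ the Perron family is a complete invariant of a generic comparison matrix, and they give the exact number of its members that one must know. They concern uniqueness from exact scores, and give no algorithm or error bound. We do not compute $Q$ or $Q'$, and we do not know whether the condition on the exponents in Theorem \ref{thm:main}(a) can be dropped.

\section{Proofs}

Throughout, $n\geq4$ and $V:=\tV_1$. The map $V$ is real analytic, because the principal eigenvalue is simple. It commutes with the action of the symmetric group $\Sn$ by relabeling, and $V(A+[s_i-s_j])=V(A)+s$ by \cite[Lemma 2.2]{nmt}.

Let $X=[\exp A_{ij}]$ have principal eigenvector $v$ and eigenvalue $\lambda$, so that
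\begin{equation}\label{eqn:eig}
\sum_jX_{ij}\frac{v_j}{v_i}=\lambda\qquad\mbox{for all }i.
\end{equation}
Let $P$ be the stochastic matrix $[X_{ij}v_j/(\lambda v_i)]$. Differentiating \eqref{eqn:eig} in the direction $H\in E$ gives the following identity in $\T$:
\begin{equation}\label{eqn:diff}
\lambda(\I-P)\,\dd V(A)H=R_AH,\qquad\mbox{where }\ (R_AH)_i:=\sum_jX_{ij}\frac{v_j}{v_i}H_{ij}.
\end{equation}
Since $1$ is a simple eigenvalue of $P$, the map $\I-P$ is invertible on $\T$. So we may replace $\dd V(A)$ by $R_A:E\to\T$ when computing ranks. At $A=0$, \eqref{eqn:diff} reads $\dd V(0)=\tV_0$, which is Tran's limit theorem. Hence $\dd\tV_k(A)=\dd V(kA)$ for all $k\geq0$.

\emph{Definable} means definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. The map $(k,A)\mapsto\tV_k(A)$ is definable. We use definable choice and the dimension theory of definable sets \cite{tame}. In particular, a discrete definable set is finite, an infinite definable subset of $\R$ contains an interval, and a definable set with empty interior has closure of measure zero. We also use analytic cell decomposition \cite{miller}: a definable set is a finite union of connected analytic submanifolds, on each of which a given definable function may be taken to be analytic. This has the following consequence, by an argument used by Kirby and Zilber \cite{kirby}.
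\begin{itemize}
\item[($*$)] A definable set covered by countably many linear subspaces is covered by finitely many of them.
\end{itemize}
Indeed, by Baire's theorem each cell has a nonempty relatively open subset inside one of the subspaces, and then the whole cell lies in that subspace by analyticity.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
We first compute the rank of $F_K$, which gives (b). If (a) failed, some local diffeomorphism of $E$ other than the identity would preserve $F_K$. We show that no affine map can do this, and then use a theorem of Ax to show that such a diffeomorphism must be affine.

Put $p:=n-1$ and $r:=\lfloor n/2\rfloor-1\geq1$, and for now label the items by $\Z/p\Z\cup\{\star\}$. For $a\in\R^r$, the \emph{wheel} $W(a)\in E$ has entries
\[
W(a)_{i,i+j}=-W(a)_{i+j,i}=a_j\qquad(i\in\Z/p\Z,\ 1\leq j\leq r),
\]
and all other entries zero. The case $a=(a_1,0,\ldots,0)$ was used for another purpose by Boz\'oki \cite{bozoki}. By \eqref{eqn:eig}, the principal eigenvector of $[\exp(kW(a)_{ij})]$ equals $1$ on $\Z/p\Z$ and $u$ at $\star$, where $u=u(k,a)\in(0,1]$ is the positive solution of
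\begin{equation}\label{eqn:u}
\frac pu-u=p-2r-1+2\sum_{j=1}^r\cosh(ka_j).
\end{equation}
Also $\tV_0(W(a))=0$. So permuting the $a_j$ or changing their signs changes none of the scores $\tV_k(W(a))$.

\begin{prop}\label{prop:rank}
Let $K\subset[0,\infty)$ have $m$ elements. Then $\dd F_K$ has rank $\min\{m(n-1),N\}$ at $W(a)$ for almost every $a\in\R^r$, and hence on a dense open subset of $E$.
\end{prop}

\begin{proof}
For each $p$-th root of unity $\omega$, let $E_\omega\subset E\otimes\mathbb C$ consist of the $H$ with $H_{i+1,j+1}=\omega H_{ij}$ for all items $i,j$, where $\star+1:=\star$. Coordinates on $E_\omega$ are $b_0:=H_{0\star}$ and $b_j:=H_{0j}$ for $1\leq j\leq r$, together with $b':=H_{0,p/2}$ if $p$ is even and $\omega^{p/2}=-1$. In all other cases put $b':=0$. Thus $n_\omega:=\dim E_\omega$ satisfies $\lfloor n/2\rfloor\leq n_\omega\leq\lceil n/2\rceil$.

The corresponding eigenspace of $\T\otimes\mathbb C$ is a line, with coordinate $y_0-y_\star$. For $H\in E_\omega$ we have $H_{0,-j}=-\omega^{-j}b_j$, so $y=R_{kW(a)}H$ lies on this line and has
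\[
y_0-y_\star=
\begin{cases}
ub_0+b'+\sum_{j=1}^r(e^{ka_j}-\omega^{-j}e^{-ka_j})b_j,&\omega\neq1,\\[3pt]
(u+p/u)b_0+2\sum_{j=1}^r\sinh(ka_j)b_j,&\omega=1.
\end{cases}
\]
As $k$ runs through $K$, these linear forms are the rows of an $m\times n_\omega$ matrix $M_\omega(a)$. The rank of $\dd F_K(W(a))$ is the sum of the ranks of the $M_\omega(a)$. Since $\sum_\omega\min\{m,n_\omega\}=\min\{mp,N\}$, we must show that each $M_\omega(a)$ has full rank for almost every $a$. By analyticity, one value of $a$ for each $\omega$ is enough. By adding or deleting exponents we may assume that $M_\omega$ is square, with rows indexed by $0\leq k_1<\cdots<k_{n_\omega}$.

Suppose $\omega\neq1$. Take $a_j=tj$ and let $t\to\infty$. By \eqref{eqn:u}, $u\sim pe^{-tkr}$ for $k>0$, and $u=1$ for $k=0$. Order the columns as $b_0,b',b_1,\ldots,b_r$ and give them the weights $-r,0,1,\ldots,r$, omitting $b'$ and its weight if it is not a coordinate. The entry in row $l$ and the column of weight $w$ is $O(e^{tk_lw})$. On the diagonal it is asymptotic to a nonzero multiple of $e^{tk_lw}$. Exponents and weights are both strictly increasing, so by the rearrangement inequality the diagonal term dominates all other terms of the determinant. Hence $M_\omega$ is invertible for large $t$.

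Suppose $\omega=1$. Take $a_j=\epsilon j$ and let $\epsilon\to0$. The entries of the first column tend to $n$. For the other columns,
\[
\sinh(k\epsilon j)=\sum_{i=1}^rj^{2i-1}\frac{(k\epsilon)^{2i-1}}{(2i-1)!}+O(\epsilon^{2r+1}),
\]
and the $r\times r$ matrix $[j^{2i-1}]$ is invertible. So after invertible column operations, $M_1$ tends to the matrix with rows $(1,k_l,k_l^3,\ldots,k_l^{2r-1})$. This matrix is invertible, because by Descartes' rule of signs a nonzero combination of $1,k,k^3,\ldots,k^{2r-1}$ has at most $r$ distinct zeros in $[0,\infty)$.

The last assertion follows since $F_K$ is analytic and the stated rank is the largest possible.
\end{proof}

For a subspace $L\subseteq E$, let $\rho(L)$ be the maximum over $A$ of $\dim\dd V(A)L$. By analyticity it is attained on a dense open set of $A$. We have $\rho(E)=n-1=\frac2n\dim E$, and the next lemma says that $V$ sees at least this fraction of every subspace. Its proof is the usual argument for the uniqueness of a maximal destabilizing subobject, as in \cite{hn}. Recall that $\ST$ and $\cC$ are the standard representation of $\Sn$ and its second exterior power, which are irreducible and not isomorphic \cite{fulton}. So the only $\Sn$-invariant subspaces of $E$ are $0$, $\ST$, $\cC$ and $E$.

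\begin{lem}\label{lem:slope}
Every subspace $L\subseteq E$ satisfies $\rho(L)\geq\frac2n\dim L$. If $L\subseteq\cC$, then $\rho(L)\geq\frac2{n-2}\dim L$.
\end{lem}

\begin{proof}
Since $\dd V(A)[s_i-s_j]=s$, we have $\rho(\ST)=\rho(E)=n-1$. By Proposition \ref{prop:rank} with $K=\{0,1\}$, the map $(\tV_0,\dd V(A)):E\to\T^2$ is onto for some $A$. So $\rho(\cC)=n-1$ as well.

Let $(E_0,c)$ be either $(E,\frac2n)$ or $(\cC,\frac2{n-2})$, so that $c\dim E_0=n-1$. For $L\subseteq E_0$ put $\delta(L):=c\dim L-\rho(L)$. Evaluating at a matrix $A$ where all four ranks are maximal, we find
\[
\rho(L+L')+\rho(L\cap L')\leq\rho(L)+\rho(L').
\]
Hence $\delta(L+L')+\delta(L\cap L')\geq\delta(L)+\delta(L')$, and the sum of two maximizers of $\delta$ is a maximizer. A maximizer of largest dimension is therefore unique. As $\delta$ is invariant under relabeling, this maximizer is an $\Sn$-invariant subspace. But $\delta\leq0$ on the invariant subspaces of $E_0$ by the first paragraph. So $\delta\leq0$ everywhere.
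\end{proof}

\begin{prop}\label{prop:affine}
If $\psi:E\to E$ is affine and $V\circ\psi=V$, then $\psi$ is the identity.
\end{prop}

\begin{proof}
Let $G$ be the set of all such maps $\psi(A)=MA+Z$. The chain rule gives $\rho(\ker M)=0$, so $M$ is invertible by Lemma \ref{lem:slope}. Thus $G$ is a group, and it is normalized by $\Sn$.

\emph{Step 1: $\psi$ is determined by $M$.} Suppose translation by $Z$ lies in $G$. For each $A$, the definable set $\{t\in\R:V(A+tZ)=V(A)\}$ contains $\Z$. So it contains an interval, and equals $\R$ by analyticity. Hence $\rho(\R Z)=0$, and $Z=0$ by Lemma \ref{lem:slope}.

\emph{Step 2: $G$ is finite.} We pass to the tropical limit, as in \cite{gaubert}. A \emph{tropical eigenvector} of $A$ is an $s\in\T$ for which $\max_j(A_{ij}+s_j-s_i)$ does not depend on $i$. Outside finitely many hyperplanes in $E$, the directed cycles of length at least three have distinct mean weights. The largest mean $\lambda_\infty$ is then positive, since reversing a cycle negates its mean. Shorter cycles have mean zero, so $\lambda_\infty$ is attained by only one cycle. In this case the tropical eigenvector $\tV_\infty(A)$ is unique, and its $i$-th coordinate is the largest weight in $[A_{ij}-\lambda_\infty]$ of a simple path from $i$ to a fixed vertex of that cycle \cite[Chapter 4]{butkovic}. So there is an $\Sn$-invariant set $\Omega$, the complement of finitely many hyperplanes, such that $\tV_\infty$ is well defined and linear on each component of $\Omega$. Let $\Gamma$ be the finite set of linear maps $E\to\T$ which occur.

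Fix $A\in\Omega$ and $Z\in E$. The bound $v_i/v_j\leq\max_lX_{il}/X_{jl}$ shows that $V(tA+Z)/t$ stays bounded as $t\to\infty$. Applying $\frac1t\log$ to \eqref{eqn:eig} shows that each limit point is a tropical eigenvector of $A$. So $V(tA+Z)/t\to\tV_\infty(A)$. For $\psi\in G$, the identity $V(tMA+Z)=V(tA)$ therefore gives $\tV_\infty(MA)=\tV_\infty(A)$ on the dense open set $\Omega\cap M^{-1}\Omega$. Hence $\gamma M\in\Gamma$ for every $\gamma\in\Gamma$.

The subspace $\bigcap_{\gamma\in\Gamma}\ker\gamma$ is $\Sn$-invariant. Each $\gamma$ sends $[s_i-s_j]$ to $s$, so this subspace is $0$ or $\cC$, and in the second case $\tV_\infty=\tV_0$ on $\Omega$. Consider the matrix of $E$ with weight $1$ along the cycle $1\to2\to\cdots\to n\to1$ and weight $0$ on all its chords. Near this matrix $\tV_\infty$ is given by $s_i-s_{i+1}=A_{i,i+1}-\lambda_\infty$, where $\lambda_\infty$ is the mean of that cycle. As $n\geq4$, this does not involve $A_{13}$, whereas $\tV_0$ does. So $\bigcap_\gamma\ker\gamma=0$. Thus $M$ is determined by the self-map $\gamma\mapsto\gamma M$ of $\Gamma$, and $G$ is finite by Step 1.

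\emph{Step 3: $G$ is trivial.} The finite group $G\Sn$ of affine maps has a fixed point. Only $0$ is fixed by $\Sn$, so this group is linear, and it preserves some inner product. Let $M\in G$. Differentiating $V\circ M=V$ at $0$ gives $\tV_0M=\tV_0$. So $M$ preserves $\cC$ and its orthogonal complement. That complement is $\Sn$-invariant, hence equal to $\ST$. Since $\tV_0$ is injective on $\ST$, the map $M$ is the identity there. Since $\cC$ is irreducible, its $\Sn$-invariant inner products are proportional, so $M$ preserves $\sum_{i,j}A_{ij}^2$ on $\cC$.

For $A\in\cC$, expanding \eqref{eqn:eig} to third order gives
\[
nV(A)=\tfrac12q(A)+g(A)+O(\|A\|^4)\qquad\mbox{in }\T,
\]
where
\[
q(A)_i:=\sum_jA_{ij}^2,\qquad g(A)_i:=\frac16\sum_jA_{ij}^3+\frac1{2n}\sum_jA_{ij}\,q(A)_j.
\]
Thus $q(MA)-q(A)\in\R\1$. The coordinates of this vector sum to zero, so $q(MA)=q(A)$. In particular $A$ and $MA$ have the same zero rows.

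Let $\Delta_{ijl}\in\cC$ have weight $1$ along the cycle $i\to j\to l\to i$ and weight $0$ on all other pairs. These matrices span $\cC$, and a matrix in $\cC$ whose rows outside $\{i,j,l\}$ vanish is a multiple of $\Delta_{ijl}$. Hence $M\Delta_{ijl}=\pm\Delta_{ijl}$. Two triangles with a common edge are not orthogonal, so they get the same sign. Therefore $M|_\cC$ is plus or minus the identity. The minus sign would force the cubic map $g:\cC\to\T$ to vanish. But for $A=\Delta_{123}+\Delta_{124}$ we have $q(A)=(6,6,2,2,0,\ldots,0)$ and $g(A)_1=-g(A)_2=1+4/n$. So $M$ is the identity.
\end{proof}

We now recall the theorem of Ax \cite[Theorem 3]{ax}, in the form we need. Let $U\subset\R^N$ be open and connected, and let $f_1,\ldots,f_s$ be real analytic functions on $U$ which are linearly independent over $\Q$ modulo constants. Then, in the fraction field of the ring of analytic functions on $U$,
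\begin{equation}\label{eqn:ax}
\operatorname{trdeg}_\R\R(f_1,\ldots,f_s,e^{f_1},\ldots,e^{f_s})\ \geq\ s+\operatorname{rank}[\partial f_i/\partial x_j].
\end{equation}
The idea of handling irrational powers by comparing linear dimensions over $\Q$ and over a field containing the exponents comes from Zilber \cite{zilber}. Combined with Lemma \ref{lem:slope}, it yields exactly the threshold $n/2$.

\begin{prop}\label{prop:local}
Let $K\subset[0,\infty)$ have $m>n/2$ elements, the nonzero ones linearly independent over $\Q$. Let $U\subset E$ be open and connected, and let $\phi:U\to E$ be an analytic local diffeomorphism with $F_K\circ\phi=F_K$. Then $\phi(A)=A$ for all $A\in U$.
\end{prop}

\begin{proof}
Let $k_1,\ldots,k_\mu$ be the nonzero elements of $K$. If $0\notin K$, then $\mu=m$ and we put $(E_0,c):=(E,\frac2n)$. If $0\in K$, then $\mu=m-1$ and we put $(E_0,c):=(\cC,\frac2{n-2})$. In both cases $m>n/2$ means $c\mu>1$.

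Regard the entries of $A$ and of $B:=\phi(A)$ as functions on $U$, and let $e$ run over the $N$ positions above the diagonal. Define
\[
\Lambda_\R:=\R+\sum_e\R B_e,\qquad\Lambda_\Q:=\R+\sum_{l,e}\Q\,k_lB_e\subseteq\Lambda_\R.
\]
Let $d_\R$ be the dimension of the real span of the $A_e$ modulo $\Lambda_\R$. Let $d_\Q$ be the dimension of the rational span of the $k_lA_e$ modulo $\Lambda_\Q$. We will show that $d_\R=0$.

Choose $d_\R$ of the $A_e$ which are independent over $\R$ modulo $\Lambda_\R$. If a rational combination $\sum q_{l,e}k_lA_e$ involving only these lies in $\Lambda_\Q$, then $\sum_lq_{l,e}k_l=0$ for each $e$, so all $q_{l,e}$ vanish. Hence
\begin{equation}\label{eqn:one}
d_\Q\geq\mu\,d_\R.
\end{equation}

Put $X^{(l)}:=[\exp(k_lA_{ij})]$ and $Y^{(l)}:=[\exp(k_lB_{ij})]$. Write $\R(Y)$ for the field generated by the entries of all the $Y^{(l)}$, and similarly for other lists of matrices. Let $\tau$ be the transcendence degree of $\R(X,Y)$ over $\R(Y)$. We bound $\tau$ from both sides.

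\emph{Lower bound.} As $\phi$ is a local diffeomorphism, the $B_e$ are independent over $\R$ modulo constants. So the $\mu N$ functions $k_lB_e$ are independent over $\Q$ modulo constants. Adjoin $d_\Q$ of the functions $k_lA_e$ so that this remains true. The Jacobian of the resulting list has rank $N$, and \eqref{eqn:ax} gives
\[
\mu N+d_\Q+N\ \leq\ \operatorname{trdeg}_\R\R(A,B,X,Y)\ \leq\ (N+d_\R)+\mu N+\tau.
\]
The second inequality holds because $\R(A,B)$ has $N+d_\R$ generators over $\R$, and $\R(Y)$ has $\mu N$. Therefore
\begin{equation}\label{eqn:two}
\tau\geq d_\Q-d_\R.
\end{equation}

\emph{Upper bound.} By hypothesis $X^{(l)}$ and $Y^{(l)}$ have the same principal eigenvector $v^{(l)}$, which we scale to have last coordinate $1$. It belongs to a simple eigenvalue of $Y^{(l)}$, so its coordinates are algebraic over $\R(Y)$. Let $\cF$ be the field obtained by adjoining all these coordinates to $\R(X,Y)$. The derivations $\partial$ of $\cF$ which vanish on $\R(Y)$ form an $\cF$-vector space of dimension $\tau$, and they all kill the $v^{(l)}$. So this space is embedded in $E^\mu\otimes\cF$ by the linear map
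\[
\partial\mapsto H=(H^{(1)},\ldots,H^{(\mu)}),\qquad H^{(l)}_{ij}:=\partial X^{(l)}_{ij}\big/X^{(l)}_{ij}.
\]
Its image satisfies two sets of constraints.

First, let $L\subseteq E^\mu$ be the real subspace cut out by the equations $\sum q_{l,e}H^{(l)}_e=0$, one for each integer array $q$ with $\sum q_{l,e}k_lA_e\in\Lambda_\Q$. Then $\dim L=d_\Q$. For each such $q$, a positive power of $\prod(X^{(l)}_e)^{q_{l,e}}$ lies in $\R(Y)$ and is killed by $\partial$. So $H\in L\otimes\cF$. If $0\in K$, then $A\1-B\1$ is a multiple of $\1$ with coordinate sum zero, so $A\1=B\1$. In that case $k_l\sum_jA_{ij}\in\Lambda_\Q$ for all $i$ and $l$. Thus $L\subseteq E_0^\mu$ in both cases.

Second, apply $\partial$ to \eqref{eqn:eig} for $X^{(l)}$. Since $\partial v^{(l)}=0$, the sum $\sum_jX^{(l)}_{ij}H^{(l)}_{ij}v^{(l)}_j/v^{(l)}_i$ does not depend on $i$. That is, $R_{k_lA}H^{(l)}=0$ in $\T\otimes\cF$ for each $l$.

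To count the solutions of these constraints, define real subspaces
\[
L_l:=\{H^{(l)}:\ H\in L,\ H^{(1)}=\cdots=H^{(l-1)}=0\}\subseteq E_0,
\]
so that $\sum_l\dim L_l=d_\Q$. In real bases, $R_{k_lA}$ restricted to $L_l\otimes\cF$ is a matrix of analytic functions on $U$. Its rank over $\cF$ is its largest rank at a point of $U$. This is $\rho(L_l)$, by \eqref{eqn:diff} and because $k_lU$ is open. If a solution $H$ has its first $l-1$ components zero, then $H^{(l)}$ lies in the kernel of this matrix. Summing over $l$ and using Lemma \ref{lem:slope}, we obtain
\begin{equation}\label{eqn:three}
\tau\leq\sum_{l=1}^\mu\big(\dim L_l-\rho(L_l)\big)\leq(1-c)\,d_\Q.
\end{equation}

Now \eqref{eqn:one}, \eqref{eqn:two} and \eqref{eqn:three} give $d_\R\geq c\,d_\Q\geq c\mu\,d_\R$. Since $c\mu>1$, we conclude that $d_\R=0$. So $A=\psi(B)$ on $U$ for some affine map $\psi:E\to E$. Then $\tV_{k_1}\circ\psi=\tV_{k_1}$ on the open set $\phi(U)$, and on all of $E$ by analyticity. Proposition \ref{prop:affine}, applied to $B\mapsto k_1\psi(B/k_1)$, shows that $\psi$ is the identity.
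\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cN_K\subseteq E$ be the set of matrices which $K$ does not determine. It is definable, uniformly in the $m$ exponents. So $K$ is sufficient if and only if $\cN_K$ has empty interior, or equivalently measure zero.

(a) Suppose first that the nonzero elements of $K$ are linearly independent over $\Q$, and that $\cN_K$ has nonempty interior. Definable choice gives a definable map $\phi:\cN_K\to E$ with $F_K(\phi(A))=F_K(A)$ and $\phi(A)\neq A$ for all $A\in\cN_K$. By analytic cell decomposition and Proposition \ref{prop:rank}, there is an open ball $U\subseteq\cN_K$ on which $\phi$ is analytic and $\dd F_K$ is injective. From $\dd F_K(\phi(A))\,\dd\phi(A)=\dd F_K(A)$ we see that $\dd\phi$ is invertible on $U$. This contradicts Proposition \ref{prop:local}. So $K$ is sufficient.

Now let $m_0:=\lfloor n/2\rfloor+1$. Consider the increasing $m_0$-tuples of positive numbers which do not form a sufficient set. Consider also the increasing $(m_0-1)$-tuples of positive numbers which together with $0$ do not form a sufficient set. Both collections are definable, and we have just shown that each is covered by the countably many rational hyperplanes through the origin. By ($*$), finitely many of these hyperplanes are enough. Write their equations with integer coefficients, and let $Q\geq1$ bound the absolute values of all the coefficients. If $K$ satisfies the hypotheses of (a) with this $Q$, then any $m_0$ of its elements form a sufficient set. Hence $K$ is sufficient.

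(b) If $m<n/2$, then $m(n-1)<N$. By Proposition \ref{prop:rank}, $F_K$ is a submersion on a dense open set, and there its fibers have positive dimension.

If $m=n/2$, then $m(n-1)=N$ and $r=m-1$. By Proposition \ref{prop:rank} we can choose $a$, with the $|a_j|$ distinct and nonzero, such that $\dd F_K$ is invertible at $W(a')$ for all $2^rr!$ signed permutations $a'$ of $a$. By \eqref{eqn:u} these distinct wheels have the same image under $F_K$. By the inverse function theorem they have disjoint neighborhoods which $F_K$ maps onto one common open set. The fiber through any matrix in these neighborhoods has at least $2^{m-1}(m-1)!\geq2$ points.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
The principal eigenvector is an algebraic function of the matrix entries. So an identity between eigenvectors which holds along all Hadamard powers extends to the algebraic torus that these powers generate. The following lemma states this in logarithmic coordinates.

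\begin{lem}\label{lem:closure}
If $(A,B)\in\cR$, then $\cR$ contains the smallest rational subspace $L\subseteq E\times E$ through $(A,B)$.
\end{lem}

\begin{proof}
We may assume $L\neq0$. Choose a basis $w_1,\ldots,w_s$ of $L$ consisting of pairs of integer matrices, and write $(A,B)=\sum_j\theta_jw_j$. By the minimality of $L$, the $\theta_j$ are linearly independent over $\Q$. For $z\in(0,\infty)^s$, let $(X(z),Y(z))$ be the elementwise exponential of $\sum_j(\log z_j)w_j$. Its entries are Laurent monomials in $z$. Scale principal eigenvectors to have last coordinate $1$, fix $i$, and put
\[
f(z):=v(X(z))_i-v(Y(z))_i.
\]
The function $f$ is analytic and algebraic over $\R(z)$, and it vanishes at $(e^{k\theta_1},\ldots,e^{k\theta_s})$ for all $k>0$.

Suppose $f$ is not identically zero. Then its minimal polynomial, with denominators cleared, has a nonzero constant term $f_0\in\R[z]$, and $f_0$ vanishes wherever $f$ does. So $f_0(e^{k\theta_1},\ldots,e^{k\theta_s})=0$ for all $k>0$. This is impossible, since distinct monomials give exponentials in $k$ with distinct rates. Hence $V(A')=V(B')$ for all $(A',B')\in L$. As $L$ is closed under scaling, the same holds for every $\tV_k$ with $k>0$, and for $\tV_0$ in the limit.
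\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
By Lemma \ref{lem:closure}, $\cR$ is a union of rational subspaces. It is definable, so by ($*$) it is the union of finitely many of them.

Let $L\subseteq\cR$ be a subspace which projects onto the first factor. It contains the graph of a linear map $M$, and $V\circ M=V$. By Proposition \ref{prop:affine} this graph is the diagonal. If now $(A,B)\in L$, then $(A',A'+B-A)\in L$ for all $A'\in E$. So translation by $B-A$ preserves $V$, and $B=A$ by the same proposition. Thus $L$ is the diagonal.

For the last statement, note that $\cR$ is invariant under adding $(S,S)$ with $S\in\ST$. So we may assume that each of our finitely many subspaces contains all these pairs. If one of them is not contained in the diagonal, its first projection is a proper rational subspace of $E$ containing $\ST$. The triangle sums form a basis of the rational linear forms vanishing on $\ST$, so some nonzero integer combination of them vanishes on that projection. Choose one such combination for each subspace, and let $Q'$ bound the absolute values of their coefficients.
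\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:onemore}]
By Proposition \ref{prop:rank}, the definable set $\Sigma\subset E$ where $\dd F_K$ is not injective has dimension less than $N$, and hence so does $F_K(\Sigma)$. The restriction of $F_K$ to $E\setminus\Sigma$ has discrete definable fibers, which are finite. So $F_K^{-1}(F_K(\Sigma))$ has dimension less than $N$, and the whole fiber of $F_K$ through any $A$ outside this set is finite.

Take such an $A$ whose triangle sums are independent up to height $Q'$; almost every $A$ qualifies. Let $B\neq A$ be in its fiber. By Theorem \ref{thm:all}, the definable analytic map $k\mapsto\tV_k(A)-\tV_k(B)$ on $(0,\infty)$ is not identically zero, so it has finitely many zeros. Thus, for almost every $A$, only finitely many $k>0$ satisfy $A\in\cN_{K\cup\{k\}}$. By Fubini's theorem, $K\cup\{k\}$ is sufficient for almost every $k>0$. The remaining $k$ form a definable subset of $\R$ of measure zero, which is finite.
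\end{proof}

\end{document}
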